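\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\N}{\;\mathsf{N}}
\newcommand{\B}{\;\mathsf{B}}
\newcommand{\suc}{\mathbf{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Prv}{\mathit{Pr}}
\newcommand{\Chk}{\mathit{Chk}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\Tru}{\mathit{True}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\cmp}{\mathit{cmp}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\quo}[1]{\ulcorner #1\urcorner}
\newcommand{\eqv}{\mathrel{\dashv\vdash}}
\newcommand{\vg}{\vdash_{\mathsf g}}
\newcommand{\vp}{\vdash_{+}}
\newcommand{\vr}{\vdash_{\mathsf r}}
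\newcommand{\vo}{\vdash_{\circ}}
\newcommand{\ev}{\mathbin{\Downarrow}}

\begin{document}

\title{The Provability Logic of \\ Reflective Grounded Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reflective Grounded Arithmetic (RGA) is a strong Kleene arithmetic of
untyped programs. It has neither excluded middle nor a general deduction
theorem, and its sentences include the Liar. This paper determines the
propositional provability logic of RGA, for its natural provability
predicate. The modal language has negation, disjunction, the box, and
conditionals with boxed antecedents. Variables range over all sentences of
RGA. The valid entailments are axiomatized by strong Kleene logic, discharge
of boxed hypotheses, and one L\"ob rule whose premise may use the otherwise
invalid step from $A$ to $\Box A$. The logic is decidable and incomparable
with GL.

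The paper also axiomatizes and decides the modal rules under which RGA is
closed, and those under which RGA proves itself closed. The proofs rest on a
formalized splitting of derivable disjunctions by $\Sigma_1$ sentences, and
on a Solovay function that plays a Kripke model against the derivations it
finds.
\end{abstract}

\section{Introduction}

Solovay's theorem says that the modal logic GL contains everything that Peano
arithmetic can prove, schematically, about its own provability~\cite{Sol76}.
Both the statement and the proof depend on classical logic. The statement
concerns implications between arbitrary sentences, and the proof argues by
cases on the limit of a computable function. This paper asks what replaces
the theorem in an arithmetic that allows neither step.

Ford's Reflective Grounded Arithmetic, or RGA, is such an
arithmetic~\cite{For26}. Its sentences are programs, which may fail to
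return a truth value, and its logic is strong Kleene. Ford shows that RGA
nevertheless reasons at length about its own proof checker. He sorts many
principles of provability and truth by the form in which they hold: as an
implication, in decided-antecedent form, as an entailment, or as a rule. The
principles are settled one at a time, and the provability logic itself
appears among the further questions in his conclusion.

This paper determines that logic. For propositional principles of
provability, in each of the four forms, it gives a complete calculus and a
decision procedure.

\paragraph{Takeaways.}
Theorem~\ref{thm:main} states the results precisely.
\begin{enumerate}
\item[(a)] \emph{RGA has a Solovay theorem.} A modal entailment holds in RGA
under every substitution of sentences exactly when it is derivable in a
decidable calculus, grounded G\"odel--L\"ob logic.
\item[(b)] \emph{One principle must be added to L\"ob's conditions.} The step
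T-In, from $A$ to $\Box A$, fails as an entailment, but RGA may use it freely
in the scope of a box. For example, RGA derives
\[ \Prv(\Con\lor\neg\Con)\;\vdash\;\Prv(\neg\Con), \]
whose analogue for Peano arithmetic is false. No further principle is needed.
\item[(c)] \emph{The modal rules are decidable too.} The rules that RGA proves
about itself are given by the calculus with T-In. The rules that are merely
true of RGA arise by adding the step from $\Box A$ to $A$ and proof by cases.
\end{enumerate}
As an application, a model with four nodes answers Ford's question whether,
under $\Con$, the truth of a sentence assumed decided is itself decided
(Corollary~\ref{cor:open}).

\paragraph{What is new.}
Two results carry the proof. The first is a splitting theorem. When a
$\Sigma_1$ sentence entails $a\lor b$, the choice of disjunct is made by two
$\Sigma_1$ sentences that entail $a$ and $b$ respectively, and RGA can verify
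this. The corresponding property of Heyting arithmetic is
known~\cite{Vis02}. Here $a$ and $b$ are arbitrary untyped programs, which may
call themselves through quantifiers, so induction on formulas is unavailable.
The second result is a Solovay construction that is driven by splitting. It
needs no auxiliary slow provability predicate and no reduction to $\Sigma_1$
substitutions. Section~\ref{sec:related} gives the sources of the techniques.

\paragraph{Kinds of claim.}
The proofs are not mechanized. They concern the rules listed in
\S\ref{sec:rga} and the natural arithmetization of those rules
(\S\ref{sec:meta}). A result marked \emph{verifiable} is true and is also
provable in $\mathrm{I}\Sigma_2$. The box always means the provability
predicate $\Prv$. Ford's truth predicate $\Tru$ agrees with $\Prv$ at closed
universals, and no completeness theorem is claimed for $\Tru$ elsewhere.

\paragraph{Outline.}
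Section~\ref{sec:bg} recalls RGA. Section~\ref{sec:logic} defines the logic
and its models. Section~\ref{sec:sound} states the splitting theorem and
proves soundness. Section~\ref{sec:solovay} gives the Solovay construction,
and Section~\ref{sec:complete} derives completeness and its consequences.
Sections~\ref{sec:related} and~\ref{sec:concl} discuss related and future
work. The two appendices prove the transfer lemma and the splitting theorem.

\section{Background}
\label{sec:bg}

\subsection{Reflective Grounded Arithmetic}
\label{sec:rga}

\paragraph{The language.}
The terms are
\[ x,\quad \bot,\quad 0,\quad \suc a,\quad a=b,\quad \neg a,\quad a\lor b,\quad
\lambda x.a,\quad a\,b,\quad \cR,\quad \cA . \]
Here $\bot$ diverges, $\cR$ is the recursor and $\cA$ is the universal
quantifier. All terms in this paper are well-formed, and they are taken up to
renaming of bound variables. A \emph{sentence} is a closed term, and $\num n$
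is the numeral $\suc^n0$. The term $a\N$ abbreviates $a=a$, and $a\B$
abbreviates $a\lor\neg a$. A term is \emph{decided} when $a\B$ is derivable.
The connectives $\land$ and $\to$ are the classical abbreviations,
$\forall x.b$ is $\cA(\lambda x.b)$, and $\exists x.b$ is
$\neg\forall x.\neg b$. The \emph{head steps} are
\[ (\lambda x.b)\,t\,\vec u\leadsto b[t]\,\vec u,\qquad
\cR\,g\,h\,0\,\vec u\leadsto g\,\vec u,\qquad
\cR\,g\,h\,(\suc\num n)\,\vec u\leadsto h\,\num n\,(\cR\,g\,h\,\num n)\,\vec u . \]

\paragraph{The proof system.}
Ford displays the principal rules and gives the others by name~\cite{For26}.
The following list spells them out, and it is the definition of RGA used
here. A bare $\vdash$ always means derivability in RGA.

The \emph{structural} rules are hypothesis, weakening, cut, and substitution
of a term for a variable throughout a judgment. Four rules change the context,
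with the usual conditions on the eigenvariable $x$:
\[
\frac{\Gamma\vdash a\lor b\quad \Gamma,a\vdash c\quad \Gamma,b\vdash c}{\Gamma\vdash c}
\qquad
\frac{\Gamma,x\N\vdash u\,x}{\Gamma\vdash\cA u}
\qquad
\frac{\Gamma\vdash\neg(\cA u)\quad \Gamma,x\N,\neg(u\,x)\vdash c}{\Gamma\vdash c}
\]
\[
\frac{\Gamma\vdash c[0]\quad \Gamma,x\N,c[x]\vdash c[\suc x]\quad \Gamma\vdash a\N}{\Gamma\vdash c[a]}
\]
The remaining rules keep the context, which is omitted. Four of them are
\emph{swap} rules:
\[
\frac{\cA u\quad a\N}{u\,a}\qquad
\frac{\neg(u\,a)\quad a\N}{\neg(\cA u)}\qquad
\frac{a=b\quad p[a]}{p[b]}\qquad
\frac{m\N\quad h\,m\,(\cR\,g\,h\,m)\N}{\cR\,g\,h\,(\suc m)=h\,m\,(\cR\,g\,h\,m)}
\]
The others are \emph{local}. A slash separates premises from conclusion, and
$\rightleftharpoons$ marks rules that run both ways.
\begin{itemize}
\item $a,\neg a\,/\,c$;\quad $a\rightleftharpoons\neg\neg a$;\quad
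$a\,/\,a\lor b$;\quad $b\,/\,a\lor b$;\quad
$\neg a,\neg b\rightleftharpoons\neg(a\lor b)$.
\item $a\rightleftharpoons a=\num1$;\quad $\neg a\rightleftharpoons a=0$;\quad
$a=b\,/\,b=a$;\quad $a\ne b\,/\,b\ne a$;\quad
$a\N,b\N\rightleftharpoons(a=b)\B$;\quad $\bot\N\,/\,c$.
\item $/\,0\N$;\quad $a\N\rightleftharpoons\suc a\N$;\quad
$a\N\,/\,\suc a\ne0$;\quad $\suc a=\suc b\,/\,a=b$;\quad
$a\ne b\rightleftharpoons\suc a\ne\suc b$.
\item When $c\leadsto c'$:\quad $c\rightleftharpoons c'$;\quad
$\neg c\,/\,\neg c'$;\quad $c'=b\,/\,c=b$.
\end{itemize}

\paragraph{Provability.}
The proof checker $\Chk$ is a compiled primitive-recursive test. For a
sentence $a$, write $\Prv(a)$ for $\exists q.\,\Chk(q,\quo a)$, where
$\quo a$ is the numeral of the code of $a$. The consistency sentence $\Con$
is $\forall q.\,\neg\Chk(q,\quo{0=\num1})$.

\paragraph{Imported facts.}
The following results of~\cite{For26} are cited by their Isabelle names.
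\begin{enumerate}
\item[(F1)] Each index $f$ of a binary primitive-recursive function compiles
to a term $\cmp(f)$. RGA proves that this term maps naturals to naturals and
satisfies the defining equations of $f$ (\textsf{cmp\_total\_app},
\textsf{cmp\_prRec\_zero}, \textsf{cmp\_prRec\_suc\_any},
\textsf{cmp\_prSub\_unfold}).
\item[(F2)] Let $D(x)$ be decided under $x\N$. Then
$\Gamma,\exists x.D\vdash b$ if and only if $\Gamma\vdash\forall x.(D\to b)$.
If $\Gamma,\exists x.D\vdash0=\num1$, then $\Gamma\vdash\neg\exists x.D$; this
step is called \emph{reductio} below (\textsf{sigma\_deduction\_theorem},
\textsf{sigma\_contrapos}).
\item[(F3)] The Liar $L$ satisfies $L\vdash c$ and $\neg L\vdash c$ for every
$c$ (\textsf{rga\_liar\_lem\_explosive}).
\item[(F4)] Entailment preserves truth in the \emph{$\omega$-semantics}. This
semantics evaluates connectives by the strong Kleene tables and universals
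instance by instance (\textsf{rga\_omega\_sound}).
\item[(F5)] For closed $u$, $\Tru(\quo{\cA u})\eqv\Prv(\cA u)$
(\textsf{tru\_prc\_ent}, \textsf{tru\_univ\_reflect}).
\end{enumerate}

\subsection{The metatheory}
\label{sec:meta}

Let $\T$ be the classical theory $\mathrm I\Sigma_2$, equivalently
$\mathrm I\Pi_2$~\cite{HP93}, with a function symbol for each index. Its
provability predicate is $\Prv_\T$. A formula of $\T$ is read as an RGA term
by replacing $f(s,t)$ with $\cmp(f)\,s\,t$. By (F1), quantifier-free formulas
are then decided at natural arguments.

A \emph{$\Sigma_1$ formula} has the form $\exists y\,\varphi$ with $\varphi$
quantifier-free. A quantifier-free formula, or a conjunction or disjunction
of $\Sigma_1$ formulas, is interderivable with such a formula, and stands for
it wherever a $\Sigma_1$ formula is required. An empty disjunction is
$\neg(0=0)$.

A provability logic depends on how proofs are arithmetized. This paper makes
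the usual convention that the arithmetization is the natural one: $\Chk$ is
read as a quantifier-free formula, and $\T$ verifies that it tests for
derivations by the rules above.

\section{Grounded G\"odel--L\"ob logic}
\label{sec:logic}

\subsection{The calculus and the main theorem}

The modal formulas are
\[ A::=p\mid\top\mid\neg A\mid A\lor A\mid\Box A\mid\Box A\Rightarrow A . \]
Write $\F$ for $\neg\top$. A \emph{literal} is $p$ or $\neg p$. A
\emph{realization} $*$ sends each variable to a sentence of RGA, commutes with
$\neg$ and $\lor$, and satisfies
\[ \top^*=(0=0),\qquad(\Box A)^*=\Prv(A^*),\qquad
(\Box A\Rightarrow B)^*=\forall q.\,(\Chk(q,\quo{A^*})\to B^*). \]
So $\neg A\lor B$ expresses Ford's implication, and $\Rightarrow$ expresses
his decided-antecedent form.

\begin{defi}
A relation $\Gamma\vo A$, with $\Gamma$ finite, satisfies the \emph{basic
rules} when the following hold.
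\begin{enumerate}
\item \emph{Structure.} $A\vo A$, weakening and cut.
\item \emph{Strong Kleene logic.} $\vo\top$;\quad $A,\neg A\vo B$;\quad
$A\vo A\lor B$;\quad $B\vo A\lor B$. The formula $\neg\neg A$ is
interderivable with $A$, and $\neg(A\lor B)$ with the pair $\neg A,\neg B$.
Proof by cases holds: from $\Gamma,A\vo C$ and $\Gamma,B\vo C$ infer
$\Gamma,A\lor B\vo C$.
\item \emph{Boxed hypotheses.} $\Gamma,\Box A\vo B$ if and only if
$\Gamma\vo\Box A\Rightarrow B$. From $\Gamma,\Box A\vo\F$ infer
$\Gamma\vo\neg\Box A$. The formula $\neg(\Box A\Rightarrow B)$ is
interderivable with the pair $\Box A,\neg B$.
\end{enumerate}
The relations $\vp$ and $\vg$ are the least ones that satisfy the basic rules
and
\[
A\vp\Box A\ \ \text{(T-In)},\qquad
\frac{\Gamma,\Box A\vp A}{\Box\Gamma\vp\Box A},\qquad
\frac{\Gamma,\Box A\vp A}{\Box\Gamma\vg\Box A}\ \ \text{(L\"ob)}.
\]
\emph{Grounded G\"odel--L\"ob logic} is $\vg$. The relation $\vr$ is the least
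one that contains $\vp$, satisfies $\Box A\vr A$, and is closed under
weakening, cut and proof by cases.
\end{defi}

The premise of the L\"ob rule for $\vg$ is taken in $\vp$. This is the only
place where $\vg$ uses T-In.

\begin{thm}
\label{thm:main}
Let $\Gamma$ be a finite set of modal formulas and $A$ a modal formula.
\begin{enumerate}
\item $\Gamma\vg A$ if and only if $\Gamma^*\vdash A^*$ for every realization.
\item The following are equivalent:
\begin{enumerate}
\item $\Gamma\vp A$;
\item $(\Box\Gamma)^*\vdash(\Box A)^*$ for every realization;
\item for every realization, each $\Sigma_1$ sentence that entails all members
of $\Gamma^*$ entails $A^*$.
\end{enumerate}
\item $\Gamma\vr A$ if and only if every realization that makes all members of
$\Gamma^*$ theorems of RGA makes $A^*$ a theorem.
\end{enumerate}
All three relations are decidable.
\end{thm}

The proof is completed in Section~\ref{sec:complete}.

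\subsection{Finite models}

The models have two sorts of nodes. Inner nodes describe reasoning under a
box, and they satisfy T-In. Outer nodes need not satisfy it.

\begin{defi}
A \emph{model} has a finite set $W$ of nodes, divided into \emph{outer} nodes
$O$ and \emph{inner} nodes $I$. It has a partial order $\le$ that relates only
nodes of the same sort, and an irreflexive relation
${\sqsubset}\subseteq W\times I$, such that
\begin{enumerate}
\item[(M1)] if $w\le w'\sqsubset v'\le v$, then $w\sqsubset v$;
\item[(M2)] if $w\in I$ and $w\sqsubset v$, then $w\le v$.
\end{enumerate}
For each variable $p$ it has disjoint, upward closed sets $V(p)$ and
$V(\neg p)$. A node $w$ forces a literal $B$ when $w\in V(B)$. It forces
$\top$ and does not force $\F$. The other clauses are
\[
\begin{array}{ll}
w\Vdash\neg\neg A & \text{iff } w\Vdash A,\\
w\Vdash A\lor B & \text{iff } w\Vdash A\text{ or }w\Vdash B,\\
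w\Vdash\neg(A\lor B) & \text{iff } w\Vdash\neg A\text{ and }w\Vdash\neg B,\\
w\Vdash\Box A & \text{iff every }v\sqsupset w\text{ forces }A,\\
w\Vdash\neg\Box A & \text{iff no }v\ge w\text{ forces }\Box A,\\
w\Vdash\Box A\Rightarrow B & \text{iff every }v\ge w\text{ that forces }\Box A\text{ forces }B,\\
w\Vdash\neg(\Box A\Rightarrow B) & \text{iff } w\Vdash\Box A\text{ and }w\Vdash\neg B.
\end{array}
\]
\end{defi}

By (M1), forcing persists along $\le$. By (M2), an inner node that forces $A$
therefore forces $\Box A$.

A set $\Phi$ is \emph{adequate} when it consists of the members of a finite
set $S$ and their negations, where $S$ contains $\top$ and is closed under
subformulas. Here $\Box A$ counts as a subformula of $\Box A\Rightarrow B$.
Each forcing clause for a member of $\Phi$ mentions only shorter members of
$\Phi$.

\begin{thm}
\label{thm:kripke}
Let $\Phi$ be adequate. There is a model with at most $2^{|\Phi|+1}$ nodes
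with the following property, for all $\Gamma\cup\{A\}\subseteq\Phi$. If
$\Gamma\vg A$ fails, then some outer node forces $\Gamma$ and not $A$. If
$\Gamma\vp A$ fails, then some inner node does.
\end{thm}

\begin{proof}
Call $w\subseteq\Phi$ \emph{prime} for $\vo$ if it contains its
$\vo$-consequences in $\Phi$, omits $\F$, and contains a disjunct of each of
its disjunctions. Suppose $\Gamma\vo A$ fails. By cut, explosion and proof by
cases, a maximal subset of $\Phi$ that includes $\Gamma$ and does not derive
$A$ is prime. This extension argument applies to all three relations.

The \emph{canonical model} has the $\vg$-prime sets as outer nodes and a
disjoint copy of the $\vp$-prime sets as inner nodes. Within a sort, $\le$ is
inclusion, and $V(B)$ is the set of nodes containing $B$. Put $w\sqsubset v$
when
\begin{itemize}
\item $v$ is inner, and $B\in v$ whenever $\Box B\in w$;
\item some boxed formula lies in $v\setminus w$; and
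\item $w\subseteq v$ if $w$ is inner.
\end{itemize}
Irreflexivity, (M1) and (M2) are immediate.

It remains to show that $w\Vdash B$ if and only if $B\in w$, by induction on
the length of $B\in\Phi$. For $\Box C\Rightarrow D$ and $\neg\Box C$, use the
rules for boxed hypotheses and apply the extension argument to
$w\cup\{\Box C\}$. Apart from $\Box C$, the other cases follow from
primeness.

If $\Box C\in w$, then $w\Vdash\Box C$ by the definition of $\sqsubset$.
Suppose $\Box C\notin w$. Let $\Delta=\{B:\Box B\in w\}$, together with all of
$w$ if $w$ is inner. Then $w$ derives each member of $\Box\Delta$, by T-In in
the inner case. So $\Delta,\Box C\vp C$ fails, by the L\"ob rule. Extend
$\Delta\cup\{\Box C\}$ to an inner node $v$ that omits $C$. Then
$w\sqsubset v$, and so $w\nVdash\Box C$.
\end{proof}

\section{Splitting and soundness}
\label{sec:sound}

The first result lets all reasoning between $\Sigma_1$ statements take place
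in the classical theory $\T$. Appendix~\ref{app:transfer} gives the proof.

\begin{lem}[Transfer; verifiable]
\label{lem:transfer}
Let $\sigma$ and $\tau$ be $\Sigma_1$ formulas with free variables among
$\vec x$. If $\T$ proves $\sigma\to\tau$, then $\vec x\N,\sigma\vdash\tau$.
\end{lem}

Combined with the $\Sigma_1$-completeness of $\T$, the lemma shows,
verifiably, that $\T$ proves $\sigma\to\Prv(\sigma)$ for each $\Sigma_1$
sentence $\sigma$.

\begin{thm}[Splitting; verifiable]
\label{thm:split}
Let $\sigma$, $\rho$ and $\tau$ be $\Sigma_1$ sentences, and let $a$ and $b$
be any sentences of RGA.
\begin{enumerate}
\item If $\sigma,\neg\rho\vdash a\lor b$, then there are $\Sigma_1$ sentences
$\alpha$ and $\beta$ such that $\T$ proves $\sigma\to\rho\lor\alpha\lor\beta$,
and
\[ \alpha,\neg\rho\vdash a,\qquad\beta,\neg\rho\vdash b. \]
\item If $\sigma,\neg\rho\vdash\tau$, then $\T$ proves $\sigma\to\rho\lor\tau$.
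\end{enumerate}
\end{thm}

Taking $\rho$ to be $\exists x\,(0=\num1)$ gives the same statements without
$\rho$.

\emph{Proof idea.} The given derivation is run as a program that builds an
enumerable, ordinal-ranked table of evaluation facts. The table contains a
disjunct of each disjunction that it contains. That alone does not let RGA
assert the disjunct. So the proof also keeps track of a set $\cH$ of facts
about terms of boundedly many shapes, and RGA proves $\cH$ sound by a finite
truth definition. Evaluation may pass through larger terms, but every fact of
the table stays in the congruence generated by $\cH$. This congruence adds no
new facts about the bounded terms. The sentences $\alpha$ and $\beta$ say that
$\cH$ affirms $a$ and $b$. Appendix~\ref{app:split} gives the proof.

\begin{thm}[Soundness]
\label{thm:sound}
Fix a realization.
\begin{enumerate}
\item If $\Gamma\vp A$, then, verifiably, each $\Sigma_1$ sentence $\sigma$
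that entails all of $\Gamma^*$ entails $A^*$.
\item If $\Gamma\vg A$, then $\Gamma^*\vdash A^*$.
\item If $\Gamma\vr A$ and RGA proves all of $\Gamma^*$, then RGA proves $A^*$.
\end{enumerate}
\end{thm}

\begin{proof}
Entailment in RGA satisfies the basic rules, by (F2) and the propositional
and quantifier rules.

RGA also has L\"ob's rule, verifiably: if $\Prv(a)\vdash a$, then $\vdash a$.
To see this, diagonalize to get $l=\forall q.(\Chk(q,s)\to a)$ with
$\vdash s=\quo l$. By (F2), $l,\Prv(l)\vdash a$. So $\T$ proves
$\Prv(l)\to\Prv(a)$, and transfer gives $\Prv(l)\vdash a$. By (F2) again,
$\vdash l$. Hence $\vdash\Prv(l)$ and $\vdash a$.

(1) Use induction on the modal derivation, and reason in $\T$. Axioms that
hold as RGA entailments follow by cut, as does the elimination of
$\Rightarrow$. The structural rules are immediate. Four kinds of step remain.

\emph{Cases.} Let $\sigma$ entail $\Gamma^*$ and $A^*\lor B^*$. Splitting and
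transfer give $\sigma\vdash\alpha\lor\beta$ with $\alpha\vdash A^*$ and
$\beta\vdash B^*$. The induction hypothesis applies to $\sigma\land\alpha$ and
to $\sigma\land\beta$. Both entail $C^*$, so $\sigma$ does.

\emph{Discharge of $\Box A$.} Apply the induction hypothesis to
$\sigma\land\Prv(A^*)$, and then (F2).

\emph{T-In.} If $\sigma\vdash A^*$, then $\T$ proves $\sigma\to\Prv(\sigma)$
and $\Prv(\sigma)\to\Prv(A^*)$. Transfer gives $\sigma\vdash\Prv(A^*)$.

\emph{L\"ob.} Assume the claim for $\Gamma,\Box A\vp A$. If RGA proves all of
$\Gamma^*$, then the claim at $\sigma=\Prv(A^*)$ gives $\Prv(A^*)\vdash A^*$,
and so $\vdash A^*$. This argument takes place in $\T$. Transfer turns it into
the entailment $(\Box\Gamma)^*\vdash(\Box A)^*$, and the claim follows by cut.

(2) Only the L\"ob rule needs checking, and the last case did so.

(3) Sequents of $\vp$ hold by (1), with $\sigma$ a theorem. Since $\T$ is
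sound, Theorem~\ref{thm:split}(2) shows that $\vdash\Prv(a)$ implies
$\vdash a$. In Theorem~\ref{thm:split}(1) with no hypotheses, one of $\alpha$
and $\beta$ is true and hence provable. So RGA has the disjunction property,
which validates proof by cases.
\end{proof}

\section{The Solovay construction}
\label{sec:solovay}

Fix a model, an adequate set $\Phi$ and a node $w_0$. Fix also a set $X$ of
literals with no complementary pair. The set $X$ matters only for
Corollary~\ref{cor:omega} and may otherwise be taken empty.

The construction produces $\Sigma_1$ sentences $\rho$ and $\sigma_w$, for
$w\in W$. Write $\alpha\vdash_w c$ for $\alpha\vdash c$ when $w$ is inner, and
for $\alpha,\neg\rho\vdash c$ when $w$ is outer.

\begin{thm}[Embedding]
\label{thm:embed}
There are such sentences and a realization such that, for every $B\in\Phi$:
\begin{enumerate}
\item $\sigma_{w_0}\vdash_{w_0}B^*$ if and only if $w_0\Vdash B$;
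\item if $w_0\nVdash B$, then $\Prv(B^*)\vdash\sigma_{w_0}$;
\item if $B$ is a literal, then $B^*$ is $\omega$-true if and only if $B\in X$.
\end{enumerate}
\end{thm}

\subsection{The realization and the machine}

For a literal $B$, let $\varepsilon_B$ be $\neg\sigma_{w_0}$ if $B\in X$, and
$\neg(0=0)$ otherwise. Put
\[
[B]\;=\;\bigvee_{v\in V(B)\cap I}\sigma_v\ \lor\
\Bigl(\neg\rho\land\bigvee_{v\in V(B)\cap O}\sigma_v\Bigr)\ \lor\ \varepsilon_B,
\qquad
p^*\;=\;([p]\lor L)\land\neg[\neg p].
\]
The Liar $L$ keeps $p^*$ from being false merely because $[p]$ is false.

A \emph{challenge} is a triple $(u,B,\alpha)$ of a node, a member of $\Phi$
and a $\Sigma_1$ sentence, such that $\alpha\vdash_uB^*$ although
$u\nVdash B$. It records a disagreement between RGA and the model.

The machine begins asleep. Once awake it holds a challenge $(u,B,\alpha)$, and
it is then \emph{at} the node $u$. At time $t$ it performs the first action
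below that applies. All choices follow a fixed ordering.

\paragraph{Start.} The machine is asleep, and some derivation with code at
most $t$ shows $\sigma_{w_0}\vdash_{w_0}B^*$, where $B\in\Phi$ and
$w_0\nVdash B$. The machine takes the challenge $(w_0,B,\sigma_{w_0})$.

\paragraph{Jump.} The machine is at $u$, and $C^*$ has a proof with code at
most $t$, where $\Box C\in\Phi$ and $u\nVdash\Box C$. The machine chooses
$v\sqsupset u$ with $v\nVdash C$, and takes $(v,C,0=0)$.

\paragraph{Play.} The machine holds $(u,B,\alpha)$ and acts on the shape of
$B$.
\begin{itemize}
\item At $\neg\neg C$ it replaces $B$ by $C$. At $\neg(C\lor D)$ it replaces
$B$ by one of $\neg C$ and $\neg D$ that $u$ does not force. At
$\neg(\Box C\Rightarrow D)$ it replaces $B$ by one of $\Box C$ and $\neg D$
that $u$ does not force.
\item At $\Box C\Rightarrow D$ it chooses $u'\ge u$ that forces $\Box C$ and
not $D$, and takes $(u',D,\alpha\land\Prv(C^*))$. At $\neg\Box C$ it does the
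same with $D=\F$.
\item At $C\lor D$ it looks below $t$ for the least code of a splitting of
$\alpha\vdash_uC^*\lor D^*$. A splitting consists of two sentences $\beta$ and
$\gamma$ and the three proofs of Theorem~\ref{thm:split}(1), with $\rho$
omitted when $u$ is inner. The machine runs the witness searches for $\beta$
and $\gamma$ for $t$ steps. If one succeeds, it takes $(u,C,\beta)$ or
$(u,D,\gamma)$ accordingly. Otherwise it waits.
\item At a literal, at $\F$ and at $\Box C$ it waits.
\end{itemize}

Each action produces a challenge. The state at time $t$ is a
primitive-recursive function of $t$ and of the codes of $\rho$ and the
$\sigma_w$. By the diagonal lemma, these $\Sigma_1$ sentences can be chosen so
that $\T$ proves
\[
\sigma_w\leftrightarrow\text{the machine visits some node}\ge w,\qquad
\rho\leftrightarrow\text{the machine visits some inner node}.
\]
In particular, $\sigma_{w_0}$ says that the machine wakes, and each $\sigma_w$
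implies $\sigma_{w_0}$.

\begin{lem}
\label{lem:path}
$\T$ proves the following.
\begin{enumerate}
\item No visit to an outer node follows a visit to an inner node. Within each
sort the machine moves only upward in $\le$. If the machine wakes, it has a
final node.
\item Let $\Box C\in\Phi$, and suppose $\sigma_w$ and $\Prv(C^*)$. Then
$\sigma_u$ holds for some $u\ge w$ that forces $\Box C$, unless $w$ is outer
and $\rho$ holds.
\end{enumerate}
\end{lem}

\begin{proof}
Play moves along $\le$. A jump ends at an inner node, and by (M2) a jump from
an inner node goes strictly upward. As $W$ is finite, (1) follows. For (2),
the final node $u$ forces $\Box C$, since otherwise the machine would jump
again. If $u$ has the sort of $w$, then $u\ge w$. If not, then $w$ is outer
and $u$ is inner.
\end{proof}

\begin{lem}
\label{lem:lit}
$B^*\eqv[B]$ for each literal $B$.
\end{lem}

\begin{proof}
By (F3), $\neg p^*\eqv[\neg p]$ and $p^*\eqv[p]\land\neg[\neg p]$. So it
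suffices to derive $\neg[\neg p]$ from each disjunct of $[p]$.

Let $v\in V(p)$ and $v'\in V(\neg p)$ have the same sort. They have no common
upper bound, so $\T$ refutes $\sigma_v\land\sigma_{v'}$ by
Lemma~\ref{lem:path}(1). Transfer and reductio give
$\sigma_v\vdash\neg\sigma_{v'}$. The disjuncts of $[\neg p]$ of the other sort
are refuted too: for inner $v''$ we have $\sigma_{v''}\vdash\rho$, and hence
$\neg\rho\vdash\neg\sigma_{v''}$. Also $\sigma_v\vdash\sigma_{w_0}$, which
refutes $\varepsilon_{\neg p}$. This handles the first two disjuncts of $[p]$.

The third disjunct needs attention only when $p\in X$. Then $\neg p\notin X$,
so $\varepsilon_{\neg p}$ is refutable, and $\neg\sigma_{w_0}$ refutes every
$\sigma_{v'}$ by reductio.
\end{proof}

\subsection{The machine provably jumps again}

Let $\Psi$ be the conjunction, over $w\in W$, of the sentences
\[ \sigma_w\;\to\;\Prv_\T\Bigl(\bigvee_{v\sqsupset w}\sigma_v\Bigr). \]
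The next two lemmas assume that $\T$ proves $\Psi$. L\"ob's theorem for $\T$
then removes the assumption. Both lemmas construct proofs by an induction over
the fixed finite set $\Phi$, using only verifiable results, so both are
verifiable.

\begin{lem}[verifiable]
\label{lem:pos}
Suppose $\T$ proves $\Psi$. If $B\in\Phi$ and $w\Vdash B$, then
$\sigma_w\vdash_wB^*$. If moreover $B$ is boxed, then $\T$ proves
$\sigma_w\to B^*$.
\end{lem}

\begin{proof}
Use induction on the length of $B$. Lemma~\ref{lem:lit} handles literals. The
cases $\top$, $\F$, $\neg\neg C$, $C\lor D$, $\neg(C\lor D)$ and
$\neg(\Box C\Rightarrow D)$ follow from the basic rules.

Let $B=\Box C$. Each $v\sqsupset w$ is inner and forces $C$, so
$\bigvee_{v\sqsupset w}\sigma_v\vdash C^*$. By $\Psi$ and the formalized
transfer lemma, $\T$ proves $\sigma_w\to\Prv(C^*)$. Transfer gives the
entailment.

Let $B$ be $\Box C\Rightarrow D$ or $\neg\Box C$. By Lemma~\ref{lem:path}(2)
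and transfer,
\[ \sigma_w\land\Prv(C^*)\;\vdash_w\;\bigvee\{\sigma_u:u\ge w,\ u\Vdash\Box C\}. \]
In the first case each such $u$ has the sort of $w$ and forces $D$, so
$\sigma_u\vdash_wD^*$. In the second case the disjunction is empty. In both
cases (F2) concludes.
\end{proof}

\begin{lem}[verifiable]
\label{lem:play}
Suppose $\T$ proves $\Psi$. For every challenge $(u,B,\alpha)$, $\T$ proves:
if $\alpha$ is true and the machine holds $(u,B,\alpha)$ at some time, then
the machine jumps at a later time.
\end{lem}

\begin{proof}
Use induction on the length of $B$. Reason in $\T$. Suppose that $\alpha$ is
true, that the machine holds the challenge, and that it never jumps
afterwards. Then $\sigma_u$ is true, and $\rho$ is false if $u$ is outer. So
Theorem~\ref{thm:split}(2) provides the following step inside this
$\T$-proof:
\begin{equation}
\text{a $\Sigma_1$ sentence $\tau$ with $\alpha\land\sigma_u\vdash_u\tau$ is true.}
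\tag{$\dagger$}
\end{equation}
Every shape of $B$ now leads to a contradiction. The shape $\top$ does not
occur, since $u\nVdash B$.

If $B=\F$, then $(\dagger)$ gives $0=1$. If $B=\Box C$, then $(\dagger)$ gives
$\Prv(C^*)$. The machine waits at $u$, and $u\nVdash\Box C$, so it eventually
jumps.

Let $B$ be a literal. The sentence $\sigma_u$, together with $\neg\rho$ when
$u$ is outer, refutes $\varepsilon_B$ and the disjuncts of $[B]$ of the other
sort. By Lemma~\ref{lem:lit} and $(\dagger)$, $\sigma_v$ is true for some
$v\in V(B)$ of the sort of $u$. But $u$ is the final node, so $v\le u$. Then
$u\Vdash B$, which is false.

In the remaining cases the challenge determines at most two possible next
challenges, each with a shorter formula. The induction hypothesis applies to
both. So it suffices to show that the machine takes one of them and that its
$\Sigma_1$ sentence is true. For the three shapes in the first clause of Play,
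that sentence is still $\alpha$.

For $C\lor D$, a least splitting exists by Theorem~\ref{thm:split}(1), and
$\T$ checks by computation that it is least. The splitting includes a
$\T$-proof which, under the present assumptions, yields $\beta\lor\gamma$. So
one of the two searches succeeds.

For $\Box C\Rightarrow D$ and $\neg\Box C$, the machine moves to a node $u'$
that forces $\Box C$. So $\sigma_{u'}$ is true. By Lemma~\ref{lem:pos},
$\Prv(C^*)$ is true, and hence so is $\alpha\land\Prv(C^*)$.
\end{proof}

\begin{lem}
\label{lem:psi}
$\T$ proves $\Psi$.
\end{lem}

\begin{proof}
Reason in $\T$, assuming $\Prv_\T(\Psi)$ and $\sigma_w$. At some time $t$ the
machine is at a node $u\ge w$. Let $s\le t$ be the time of the last Start or
Jump up to $t$. The challenge taken at time $s$ has a true sentence, namely
$\sigma_{w_0}$ or $0=0$.

By $\Sigma_1$-completeness, $\T$ proves that sentence and proves the history
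of the machine up to time $t$. By Lemma~\ref{lem:play}, $\T$ proves that there
is a jump after $s$, and hence after $t$. The first such jump leads from some
$u'\ge u$ to some $v\sqsupset u'$, and $v\sqsupset w$ by (M1). So $\T$ proves
$\bigvee_{v\sqsupset w}\sigma_v$.

Thus $\T$ proves $\Prv_\T(\Psi)\to\Psi$, and L\"ob's theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Suppose that the machine wakes in the standard model, and let $u$ be its final
node. By Lemma~\ref{lem:psi} and the soundness of $\T$, $\sigma_v$ is true for
some $v\sqsupset u$. Then $u$ is inner and $v\le u$. By (M1), $u\sqsubset u$,
which is impossible. So the machine never wakes.

Hence Start never applies, which is one direction of (1).
Lemmas~\ref{lem:pos} and~\ref{lem:psi} give the other. For (2), $\T$ proves
that a proof of $B^*$ weakens to a derivation that wakes the machine; now apply
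transfer. For (3), all the $\sigma_w$ are false, so $[B]$ is $\omega$-true
exactly when $B\in X$. Lemma~\ref{lem:lit} and (F4) finish the proof.
\end{proof}

\emph{Classical versus RGA.} Solovay's function only jumps, and the theory
under study reasons about the function's limit. Here the limit is used only in
$\T$, and RGA receives only entailments between $\Sigma_1$ sentences. The
moves along $\le$ serve to make the antecedent of a conditional true, so that
the derivation has to deliver the consequent.

\section{Completeness and its consequences}
\label{sec:complete}

\subsection{Entailments and provable rules}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and (2)]
(1) Derivability implies validity under all realizations, by
Theorem~\ref{thm:sound}. Suppose $\Gamma^*\vdash A^*$ always holds. Let $w_0$
be a node of any model that forces $\Gamma$, and apply
Theorem~\ref{thm:embed} with an adequate $\Phi\supseteq\Gamma\cup\{A\}$. By
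cut, $\sigma_{w_0}\vdash_{w_0}A^*$, so $w_0\Vdash A$. Thus the sequent holds
in all models, and Theorem~\ref{thm:kripke} gives $\Gamma\vg A$. Only models
with at most $2^{|\Phi|+1}$ nodes need to be examined, so $\vg$ is decidable.

(2) Condition (a) implies (b) by weakening, the L\"ob rule and part (1). It
implies (c) by Theorem~\ref{thm:sound}. Suppose that an inner node $v$ of some
model forces $\Gamma$ and not $A$. The embedding at $v$ refutes (c). Now add
an outer node $w$, related by $\le$ only to itself, whose
$\sqsubset$-successors are the nodes $\ge v$. The result is a model in which
$w$ forces $\Box\Gamma$ and not $\Box A$. The embedding at $w$ refutes (b). So
each of (b) and (c) implies that the sequent holds at all inner nodes.
Theorem~\ref{thm:kripke} then gives (a), and decidability as before.
\end{proof}

\subsection{Rules on theorems, and classical truth}

Call a $\vp$-prime set $w\subseteq\Phi$ \emph{reflexive} if $\Box B\in w$
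implies $B\in w$.

\begin{thm}
\label{thm:refl}
Let $\Phi$ be adequate. The sets $\{B\in\Phi:{}\vdash B^*\}$, for realizations
$*$, are exactly the reflexive sets. Moreover, let $w$ be reflexive, and let
$X\subseteq\Phi$ be a set of literals that contains those of $w$ and has no
complementary pair. Then the realization for $w$ can be chosen so that the
literals in $\Phi$ with $\omega$-true realizations are exactly those in $X$.
\end{thm}

\begin{proof}
Each such set is reflexive, by Theorem~\ref{thm:sound}(3), consistency and the
disjunction property.

Conversely, let $w_0$ be reflexive. Restrict the canonical model to the nodes
$\ge w_0$. By (M2), forcing is unchanged. Substitute $\top$ for each variable
$p\in w_0$, and $\F$ for each $p$ with $\neg p\in w_0$. This does not change
forcing in the restricted model, and it gives these variables the required
$\omega$-values. So we may assume that $w_0$ forces no literal of $\Phi$, while
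still forcing $C$ whenever it forces $\Box C\in\Phi$.

Apply Theorem~\ref{thm:embed}. If $\vdash B^*$, then $w_0\Vdash B$. For the
converse, use induction on the length of $B$. Only three cases are not
immediate.

If $w_0\Vdash\Box C$, then $w_0\Vdash C$. So $\vdash C^*$ and
$\vdash\Prv(C^*)$.

Let $w_0$ force $B$, where $B$ is $\Box C\Rightarrow D$ or $\neg\Box C$. In
the second case put $D=\F$. If $w_0\Vdash\Box C$, then $w_0\Vdash D$, so
$\vdash D^*$. Otherwise $w_0\nVdash C$, because $w_0$ is inner. Then
Theorem~\ref{thm:embed} gives $\Prv(C^*)\vdash\sigma_{w_0}$ and
$\sigma_{w_0}\vdash B^*$. Either way $\Prv(C^*)\vdash D^*$, and (F2) gives
$\vdash B^*$.

The claim about $X$ is Theorem~\ref{thm:embed}(3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Soundness is Theorem~\ref{thm:sound}(3). If $\Gamma\vr A$ fails, extend
$\Gamma$ to a $\vr$-prime subset of an adequate $\Phi\supseteq\Gamma\cup\{A\}$
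that omits $A$. That subset is reflexive, and Theorem~\ref{thm:refl} realizes
it. So $\Gamma\vr A$ holds exactly when every reflexive subset of $\Phi$ that
includes $\Gamma$ contains $A$. These subsets can be listed, because $\vp$ is
decidable.
\end{proof}

The next corollary is the counterpart of Solovay's second theorem.

\begin{cor}
\label{cor:omega}
It is decidable whether $A^*$ is $\omega$-true for every realization.
\end{cor}

\begin{proof}
Take an adequate $\Phi\ni A$. A realization determines the set $w$ of members
of $\Phi$ that it makes provable, and the set $X$ of literals that it makes
$\omega$-true. The $\omega$-truth of $A^*$ is computed from $(w,X)$ by the
strong Kleene tables. Here $\Box C$ is true if $C\in w$ and false otherwise,
and $\Box C\Rightarrow D$ is read as $\neg\Box C\lor D$. By (F4), the pairs
that occur are exactly those of Theorem~\ref{thm:refl}, and they can be
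listed.
\end{proof}

\subsection{Two applications}

\begin{cor}
For all sentences $a$ and $b$,
$\Prv(a\lor b)\vdash\Prv(\Prv(a)\lor\Prv(b))$. Also
$\Prv(\Con\lor\neg\Con)\vdash\Prv(\neg\Con)$.
\end{cor}

\begin{proof}
T-In and cases give $p\lor q\vp\Box p\lor\Box q$. The L\"ob rule applied to
$\neg\Box\F,\Box\F\vp\F$ gives $\Box\neg\Box\F\vp\Box\F$. With T-In and cases,
this yields $\neg\Box\F\lor\Box\F\vp\Box\F$. Apply
Theorem~\ref{thm:main}(2). For the second claim, note that
$\Con\eqv(\neg\Box\F)^*$ and $\neg\Con\eqv(\Box\F)^*$, and that $\Prv$
respects interderivability.
\end{proof}

For Peano arithmetic, the second entailment has a true hypothesis and a false
conclusion. So it is not valid in GL, and it does not follow from the basic
rules and L\"ob's conditions. Conversely, $p\lor\neg p$ is valid in GL and
fails in RGA. The two logics are therefore incomparable.

In the conclusion of~\cite{For26}, Ford asks whether
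$\Con,\,t\B\vdash\Tru(\quo t)\B$ always holds. He proposes
$t=\forall x.\,\neg\Con$ as a possible counterexample.

\begin{cor}
\label{cor:open}
For $t=\forall x.\,\neg\Con$, we have $\Con,\,t\B\nvdash\Tru(\quo t)\B$.
\end{cor}

\begin{proof}
Since $\Con\vdash\neg t$, the hypothesis $t\B$ can be cut. By (F5),
$\Tru(\quo t)\eqv\Prv(t)\eqv(\Box\Box\F)^*$. With reductio, the entailment
would therefore give the realization of the sequent from $\neg\Box\F$ to
$\Box\Box\F\lor\neg\Box\Box\F$. This sequent has no variables, so by
Theorem~\ref{thm:embed} it suffices to refute it in one model.

Take outer nodes $w<w'$ and inner nodes $v<v'$. Let $w\sqsubset v$, and let
each of $w$, $w'$ and $v$ be $\sqsubset v'$. Neither outer node forces
$\Box\F$, so $w\Vdash\neg\Box\F$. The node $w$ does not force $\Box\Box\F$,
because $w\sqsubset v\sqsubset v'$. It does not force $\neg\Box\Box\F$ either,
because $w'\Vdash\Box\Box\F$.
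\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Grounded arithmetic.}
The system, its checker and the four forms of a conditional are
Ford's~\cite{For26}. That paper reports, from a companion paper on G\"odel's
theorems, the derivability conditions, the formalized second theorem and
L\"ob's theorem for RGA. It also refers the question of the provability logic
to that companion, without reporting a completeness theorem. The present paper
relies only on~\cite{For26}. Beklemishev and Shamkanov study the second
theorem over abstract non-classical consequence relations~\cite{BS16}.

\paragraph{Intuitionistic provability logic.}
The closest results concern Heyting arithmetic, HA. The principle that passes
from $\Box(A\lor B)$ to $\Box(\Box A\lor\Box B)$ is due to Leivant for
HA~\cite{Lei79}. T-In is Visser's completeness principle~\cite{Vis82}, and
$\vp$ is a relative of intuitionistic strong L\"ob logic. Condition (c) of
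Theorem~\ref{thm:main}(2) is Visser's $\Sigma_1$-preservativity, and the
soundness proof follows the pattern of preservativity
logic~\cite{Vis02,Iem03}. The separate forcing clauses for negated formulas
follow Nelson's constructible falsity~\cite{Nel49}.

Solovay functions that move along both relations of a model occur in the
determination of the $\Sigma_1$-provability logic of HA by Ardeshir and
Mojtahedi~\cite{AM18}, and in the work of Visser and Zoethout, who use a slow
provability predicate~\cite{VZ19}. The machine of
Section~\ref{sec:solovay} takes the two kinds of move from these papers. It
differs in computing its moves along $\le$ from splittings of the derivation
that caused the last jump.

Mojtahedi determines the full provability logic of HA by reduction to the
$\Sigma_1$ case~\cite{Moj26}. De Almeida Borges and Joosten treat its strictly
positive fragments~\cite{AJ24}. These results do not transfer to RGA, which
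has a different provability predicate and whose sentences include arbitrary
fixed points. The answer for RGA is simpler than the one for HA, since a
discharged antecedent in the modal language is always a box. No earlier
arithmetical completeness theorem for a strong Kleene arithmetic is known to
the author.

\paragraph{Proof-theoretic tools.}
Appendix~\ref{app:transfer} combines free-cut elimination~\cite{Bus98} with
Friedman's translation~\cite{Fri78}. Burr proves related conservation results
for fragments of HA~\cite{Bur00}. Appendix~\ref{app:split} adapts three
familiar devices. They are ordinal bounds on partial truth~\cite{Can89,HH06},
the effective interpretation of intuitionistic fixed points~\cite{Buc97}, and
congruence closure for ground equations~\cite{NO80}.

\section{Conclusion}
\label{sec:concl}

Ford stresses that in RGA a hypothesis is not thereby established, so that
T-In fails as an entailment. Theorem~\ref{thm:main} locates the boundary of
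this failure. Inside the scope of provability, RGA may treat every hypothesis
as established. That principle, the basic rules and L\"ob's rule account for
every propositional entailment that RGA derives schematically about its own
provability.

\paragraph{Future work.}
Three questions are left open.
\begin{itemize}
\item \emph{The joint logic of $\Prv$ and $\Tru$.} Ford's decider prefers a
certificate for a universal to a certificate against it. So $\Tru$ compares
proof codes, as a Rosser predicate does, and its logic may depend on the
coding.
\item \emph{Quantifiers.} Theorem~\ref{thm:main} says nothing about modal
formulas with predicate variables.
\item \emph{Mechanization.} A machine-checked proof would have to verify the
convention of \S\ref{sec:meta} for Ford's compiled checker.
\end{itemize}

\appendix

\section{The transfer lemma}
\label{app:transfer}

This appendix proves Lemma~\ref{lem:transfer}. Each RGA judgment below tacitly
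assumes $x\N$ for its free variables.

Present $\T$ as a classical sequent calculus with quantifier-free initial
sequents and an induction rule for formulas $\forall x\exists y\,\varphi$,
where $\varphi$ is quantifier-free. By free-cut elimination~\cite{Bus98}, the
sequent $\sigma\Longrightarrow\tau$ has a proof in which every formula has the
form $\varphi$, $\exists y\,\varphi$ or $\forall x\exists y\,\varphi$.

Write such a formula as $G=\forall x\,G_0(x)$, where the universal quantifier
may be absent. For a $\Sigma_1$ formula $\eta$, put
$G^\eta=\forall x.(G_0(x)\lor\eta)$. For a succedent $\Delta$, let $\Delta_0$
be the disjunction of the formulas $G_0(x_G)$ for $G\in\Delta$, with distinct
fresh variables $x_G$. The claim is that each sequent
$\Gamma\Longrightarrow\Delta$ of the proof satisfies
\[ \Gamma^\eta\vdash\eta\lor\Delta_0\qquad\text{for every $\Sigma_1$ formula $\eta$.} \]
Use induction on the proof, renaming eigenvariables away from $\eta$.

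Initial sequents follow from (F1) and the equality rules. Propositional rules
act only on quantifier-free formulas, and RGA can split into cases on those.
Quantifier rules become the corresponding rules of RGA, all arithmetical terms
being naturals by (F1). The rule that introduces $\forall$ on the right only
renames a variable. Contraction on the right identifies two of the fresh
variables. The remaining structural rules other than cut are immediate.

For cut and induction put $\eta'=\eta\lor\Delta_0$, and note that
$G^\eta\vdash G^{\eta'}$ for every $G$. Consider a cut on $G$. The premise
$\Gamma\Longrightarrow\Delta,G$ gives $\Gamma^\eta\vdash G^{\eta'}$, by
universal introduction at $x_G$. Apply the induction hypothesis at $\eta'$ to
the premise $G,\Gamma\Longrightarrow\Delta$, and identify the new fresh
variables with the old ones. This gives
$G^{\eta'},\Gamma^{\eta'}\vdash\eta'$, and a cut concludes.

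For induction, the premise $\Gamma,G(z)\Longrightarrow G(\suc z),\Delta$ gives
$\Gamma^{\eta'},G(z)^{\eta'}\vdash G(\suc z)^{\eta'}$ in the same way. The
induction rule of RGA yields
$\Gamma^{\eta'},G(0)^{\eta'}\vdash G(t)^{\eta'}$, which suffices.

At the end sequent take $\eta=\tau$, and substitute $0$ for any superfluous
variable. Free-cut elimination is provable in $\mathrm I\Sigma_1$, and the
claim is a $\Pi_2$ statement proved by induction. So the lemma is verifiable.
\qed

\section{The splitting theorem}
\label{app:split}

This appendix proves Theorem~\ref{thm:split}. For part (2), replacing $\rho$
by the $\Sigma_1$ form of $\rho\lor\tau$ and using reductio reduces the claim
to the conclusion $0=\num1$. So fix a derivation of
$\sigma,\neg\rho\vdash c_0$, where $c_0$ is $a\lor b$ or $0=\num1$.

As terms, $\sigma=\neg(\cA u_\sigma)$ and $\rho=\neg(\cA u_\rho)$, where
$u_\sigma$ and $u_\rho$ are abstractions of quantifier-free formulas. Let
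$\cD$ consist of three derivation trees: the given one, and derivations of
$x\N\vdash(u_\sigma x)\B$ and of $x\N\vdash(u_\rho x)\B$.

\subsection{Small terms and their facts}

A \emph{fact} $t\ev r$ is a pair of a closed term and a number. The
\emph{evaluation clauses} are as follows. Those above the middle line are
\emph{simple}.
\[
\begin{array}{ll}
\text{conclusion}&\text{premises}\\\hline
0\ev0&\text{none}\\
\suc s\ev r+1& s\ev r\\
(s=t)\ev r& s\ev m\text{ and }t\ev n,\text{ where $r=1$ if $m=n$ and $r=0$ otherwise}\\
\neg s\ev1-r& s\ev r,\text{ where }r\le1\\
s\lor t\ev1& s\ev1,\text{ or else }t\ev1\\
s\lor t\ev0& s\ev0\text{ and }t\ev0\\
\cA u\ev0& u\,\num n\ev0\text{ for one }n\\\hline
\cA u\ev1& u\,\num n\ev1\text{ for every }n\\
(\lambda x.s)\,t\,\vec u\ev r& s[t]\,\vec u\ev r\\
\cR\,g\,h\,m\,\vec u\ev r& m\ev0\text{ and }g\,\vec u\ev r\\
\cR\,g\,h\,m\,\vec u\ev r& m\ev k+1\text{ and }h\,\num k\,(\cR\,g\,h\,\num k)\,\vec u\ev r\\\hline
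\end{array}
\]

The \emph{skeleton} of a term is obtained by replacing each maximal occurrence
of a numeral by a hole. The \emph{weight} of the term is the size of its
skeleton. Closed terms of bounded weight have only finitely many skeletons.
Passing to a subterm, or replacing a subterm by a numeral, does not increase
weight.

Give each node of $\cD$ a \emph{budget}. The roots have budget $1$. The
premise of a step that substitutes a term of size $k$ has $k$ times the budget
of its conclusion. Every other premise has the budget of its conclusion. An
assignment $\theta$ of closed terms to the variables of $\cD$ is
\emph{admissible} at a node if the weights of its values are within the
budget.

Fix a bound on the weights of all hypotheses and conclusions of admissible
instances of nodes. Call a closed term \emph{small} if its weight is within
this bound.

\begin{defi}
$\cH$ is the least set of facts about small terms with the following closure
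properties. Each property is restricted to small terms.
\begin{enumerate}
\item[(H1)] If $\Gamma\vdash c$ is a node of $\cD$, $\theta$ is admissible
there, and $g\theta\ev1\in\cH$ for all $g\in\Gamma$, then
$c\theta\ev1\in\cH$.
\item[(H2)] $\cH$ is closed under the simple clauses and contains
$\cA u_\rho\ev1$.
\item[(H3)] If $s\ev n\in\cH$, $s$ is not a numeral, and $p$ is a context with
one hole, then $p[s]\ev r\in\cH$ if and only if $p[\num n]\ev r\in\cH$.
\item[(H4)] If $\cH$ contains $(s=t)\ev1$ and $t\ev r$, then it contains
$s\ev r$.
\item[(H5)] If $\cH$ gives some term two values, then it contains every fact
about a small term.
\end{enumerate}
\end{defi}

Membership in $\cH$ is $\Sigma_1$. For a small term $t$, let $\alpha_t$ be the
$\Sigma_1$ sentence ``$t\ev1\in\cH$''.

\begin{lem}
\label{lem:out}
$\alpha_t,\neg\rho\vdash t$ for every small $t$.
\end{lem}

\begin{proof}
The closure properties consist of the numeral instances of finitely many
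schemes
\[ \text{from }\varphi(\vec x)\text{ and }t_i(\vec x)\ev r_i(\vec x)\ (1\le i\le k),
\text{ infer }t_0(\vec x)\ev r_0(\vec x), \]
where $\varphi$ is quantifier-free and the $r_i$ are arithmetical terms.
Finiteness holds because only finitely many skeletons are involved. In (H3)
the weight of $p$ is bounded because $s$ is not a numeral.

For each scheme, RGA derives
\[ \vec x\N,\ \varphi,\ \neg\rho,\ t_1=r_1,\dots,t_k=r_k\;\vdash\;t_0=r_0 . \]
For (H1), substitute skeletons with fresh variables into the node, and use
$c\eqv(c=\num1)$. The other schemes follow from the local rules, equality
substitution, introduction of a negated universal, and $\neg\rho$.

Let $q_1,\dots,q_m$ be the skeletons of small terms. Let $\mathit{sk}(z)$ be
the number of the skeleton of the term coded by $z$, and let $\mathit{arg}(z)$
be the tuple of numbers in its holes. Both are primitive recursive. Define the
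RGA term
\[ \Val(z,r)\;=\;\bigvee_{j\le m}\bigl(\mathit{sk}(z)=\num j\ \land\
q_j[\mathit{arg}(z)]=r\bigr). \]
Let $t(\vec x)$ be a term whose numeral instances are small, and let
$z(\vec x)$ compute their codes. These instances share one skeleton $q_j$, and
$t(\vec x)=q_j[\vec s\,]$ with each $s_i$ of the form $\suc^k0$ or $\suc^kx$.
By transfer, RGA derives $\mathit{sk}(z(\vec x))=\num j$ and
$\mathit{arg}(z(\vec x))=\vec s$. So, under $\vec x\N$, equality substitution
gives
\[ \Val(z(\vec x),r)\;\eqv\;t(\vec x)=r. \]

Now reason in RGA under $\neg\rho$. Let $d$ code a finite list of facts in
which each fact follows from earlier ones by a scheme. This is a decided
hypothesis. By induction on $k$, prove that $\Val$ holds of every entry of $d$
below position $k$. The motive is a universal with a decided antecedent. In
the step, transfer supplies the $\Sigma_1$ statement that entry $k$, if there
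is one, comes from earlier entries by one of the finitely many schemes. Argue
by cases on the scheme, using the two displayed entailments. If $t\ev1$ is an
entry, this gives $t=\num1$ and hence $t$.
\end{proof}

The rest of the proof takes place in $\T$, with $\cD$ fixed. Let $\approx$ be
the least congruence on all terms such that $s\approx\num n$ whenever
$s\ev n\in\cH$. Call a fact $t\ev r$ \emph{licensed} if $t\approx\num r$. This
is a $\Sigma_1$ condition.

\begin{lem}
\label{lem:cong}
A licensed fact about a small term belongs to $\cH$.
\end{lem}

\begin{proof}
By (H5) we may assume that $\cH$ gives each term at most one value. Define
$\mathrm{nf}(t)$ by recursion on $t$. Let $t'$ result from $t$ by applying
$\mathrm{nf}$ to its immediate subterms. Put $\mathrm{nf}(t)=\num r$ if
$t'\ev r\in\cH$, and $\mathrm{nf}(t)=t'$ if $\cH$ gives $t'$ no value. This
recursion is relative to a $\Sigma_1$ set, so it is available in $\T$.

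By (H2), $\num n\ev n\in\cH$, so $\mathrm{nf}$ fixes numerals. Let $t$ be
small. Then $t'$ is reached from $t$ by replacements as in (H3), and all
intermediate terms are small. Hence $t\ev r\in\cH$ if and only if
$t'\ev r\in\cH$, which holds if and only if $\mathrm{nf}(t)=\num r$.

Equality of normal forms is a congruence, and it has just been shown to contain
the generators of $\approx$. So $t\approx\num r$ implies
$\mathrm{nf}(t)=\num r$, and hence $t\ev r\in\cH$.
\end{proof}

\subsection{Ranked tables}

Give the leaves of $\cD$ height $1$, and let $K$ exceed the height of every
node. All ordinals below are notations less than $\omega^{\omega^K}$.

$\T$ proves that each nonempty $\Sigma_1$ set of these ordinals has a least
element. This is Gentzen's argument. With $K$ uses of $\Pi_2$ induction, one
obtains $\Pi_2$ transfinite induction below $\omega^K$. For a progressive
$\Pi_1$ property $P$, the property
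\[ J(\mu):\quad\forall\xi\,\bigl((\forall\zeta<\xi)P(\zeta)\to
(\forall\zeta<\xi+\omega^\mu)P(\zeta)\bigr) \]
is $\Pi_2$ and progressive. So $P$ holds below $\omega^{\omega^K}$.

\begin{defi}
A \emph{table below $\nu$} is a computably enumerable set of facts, each
labelled by an ordinal rank less than $\nu$. A fact may occur with several
ranks. The table contains each $\num n\ev n$ with rank $n$. Each of its entries
is the conclusion of an evaluation clause whose premises all occur in the
table with smaller ranks. The table is \emph{licensed} if all its facts are.
\end{defi}

Tables are given by indices. Being a licensed table below $\nu$ is a $\Pi_2$
property of the index. A uniformly enumerable union of tables below $\nu$ is a
table below $\nu$, and it is licensed if they all are.

\begin{lem}
\label{lem:table}
Let $E$ be a table below $\nu$.
\begin{enumerate}
\item $E$ gives each term at most one value.
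\item If $s$ has a value in $E$, then $s\,\vec u$ has none, for nonempty
$\vec u$.
\item (Swap.) Let $E$ be licensed and contain $s\ev n$ and $t\ev n$. For each
term $q$ with at most $x$ free, and each entry $q[s]\ev r$ of $E$ with rank
$\xi$, add $q[t]\ev r$ with rank $\nu+\xi$. The result is a licensed table
below $\nu+\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
Every term is uniquely a head that is not an application, followed by
arguments. The head symbol and the number of arguments determine which clauses
can apply.

(1) Take an entry of least rank whose term also has a different value. Compare
the clauses for the two values. In every case a premise of the first conflicts
with a premise of the second. For a universal, this happens at the instance
used by the value $0$. For the recursor, it happens at the counter if the two
counter values differ, and otherwise at the common reduct. This contradicts
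minimality.

(2) Take a counterexample in which the entry for $s\,\vec u$ has least rank.
Clauses apply both to $s$ and to $s\,\vec u$. So $s$ is an abstraction with at
least one argument, or $\cR$ with at least three. By (1), the two clauses use
the same counter value. Their premises therefore give values to some $s'$ and
to $s'\,\vec u$, the latter with smaller rank. This contradicts minimality.

(3) The new facts are licensed, since $s\approx\num n\approx t$. It remains to
find premises for $q[t]\ev r$. If $q=x$, then $r=n$ by (1), and the premises
of $t\ev n$ lie in $E$, with ranks below $\nu$. The case $q=x\,\vec u$ with
$\vec u$ nonempty is excluded by (2).

Otherwise the head of $q$ is not $x$. The premises of $q[s]\ev r$ then have
the form $q_i[s]\ev r_i$, where the $q_i$ depend only on $q$ and on the
numbers in the clause. For a $\beta$-step this uses that $s$ is closed. The
facts $q_i[t]\ev r_i$ have been added with ranks below $\nu+\xi$, and they are
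premises for $q[t]\ev r$ under the same clause.
\end{proof}

\subsection{Running the derivation}

\begin{lem}
\label{lem:run}
For each node $\Gamma\vdash c$ of $\cD$, of height $d$, there is a
primitive-recursive operation on indices for which $\T$ proves the following.
Let $\theta$ be admissible at the node, and let $\mu<\omega^K$. Let $E$ be a
licensed table below $\omega^\mu$ that contains $g\theta\ev1$ for all
$g\in\Gamma$. Then the operation takes $E$, $\theta$ and $\mu$ to a licensed
table below $\omega^{\mu+\omega^d}$ that extends $E$ and contains
$c\theta\ev1$.
\end{lem}

\begin{proof}
The proof is an induction on $d$, carried out outside $\T$. By
Lemma~\ref{lem:cong}, each fact of a licensed table about a small term is in
$\cH$. So (H1) gives $c\theta\ev1\in\cH$, and this fact is licensed.

Three operations are used: the operation of a premise, a swap, and the
addition of finitely many licensed facts by evaluation clauses, with ranks
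above the current bound. Each raises the exponent $\mu$ by at most
$\omega^{d-1}$. So any finite number of them stays within the required bound.

Sometimes the next operation depends on a fact that is known to occur in the
current table. The output index then describes a program that first searches
for such a fact. In the cases below, $\theta$ is omitted from terms.

\emph{Structural rules.} Hypothesis needs no change. Weakening and cut use the
operations of the premises. For the substitution of $s$ for $x$, use the
premise with $\theta[x\mapsto s\theta]$. This assignment is admissible by the
choice of budgets.

\emph{Local rules.} Apply the operations of the premises. Read the clauses
backward from the premises, and then forward to the conclusion. For example,
$(s=s)\ev1$ gives some $s\ev n$. One then adds $\suc s\ev n+1$,
$(\suc s=0)\ev0$ and $(\suc s\ne0)\ev1$. A head step is an instance of one of
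the last three clauses, in either direction, because the table gives each
numeral exactly its own value. The premises $s,\neg s$ cannot both occur, by
Lemma~\ref{lem:table}(1). The premise $\bot\N$ cannot occur, since $\bot$ has
no clause.

Every added fact concerns a closed subterm of the conclusion, which is small.
If the fact comes from a simple clause, it is in $\cH$ by (H2). Otherwise it
comes from a head expansion. It then concerns the conclusion itself, or the
left side of the concluding equation, where (H4) applies.

\emph{Swap rules.} Apply the operations of the premises. For equality
substitution, the two sides have a common value, and one swap suffices. For
universal elimination at $s$, find $s\ev n$. The table contains
$u\,\num n\ev1$, and a swap gives $u\,s\ev1$. For the introduction of a
negated universal, swap $u\,s\ev0$ to $u\,\num n\ev0$, and apply two simple
clauses.

For the recursor, find $m\ev k$ and $h\,m\,(\cR\,g\,h\,m)\ev r$. A swap gives
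$h\,\num k\,(\cR\,g\,h\,\num k)\ev r$. Add $\suc m\ev k+1$, then
$\cR\,g\,h\,(\suc m)\ev r$, and then the conclusion. These facts are in $\cH$
by (H2), (H4) and (H1) respectively.

\emph{Cases.} The first premise puts $s\lor t\ev1$ into the table. Search for
$s\ev1$ or $t\ev1$, and apply the corresponding premise.

\emph{Elimination of a negated universal.} The first premise yields some
$u\,\num n\ev0$. Add $\neg(u\,\num n)\ev1$ and $(\num n=\num n)\ev1$. Apply
the second premise with $\theta[x\mapsto\num n]$, which is admissible because
numerals have weight $1$.

\emph{Universal introduction.} For each $n$ separately, add
$(\num n=\num n)\ev1$ to $E$ and apply the premise with
$\theta[x\mapsto\num n]$. The resulting tables are uniformly enumerable and
share one bound. Take their union, and add $\cA u\ev1$ with that bound as its
rank.

\emph{Induction.} Let the motive be $p[x]$ and the conclusion $p[s]$. The
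first and third premises give a table $E_0$, below some $\omega^{\mu_0}$, that
contains $p[0]\ev1$ and some $s\ev n$. Obtain $E_{k+1}$ from $E_k$ by adding
$(\num k=\num k)\ev1$ and applying the second premise with
$\theta[x\mapsto\num k]$. The index of $E_k$ is primitive recursive in $k$.

Consider the statement that $E_k$ is a licensed table below
$\omega^{\mu_0+\omega^{d-1}\cdot2k}$ that extends $E_0$ and contains
$p[\num k]\ev1$. It is $\Pi_2$, so $\T$ proves it for all $k$ by induction. A
swap in $E_n$ gives $p[s]\ev1$.
\end{proof}

\subsection{The assembly}

One more fact is needed. For each index $f$, $\T$ proves that if closed terms
$s$ and $t$ have finite evaluations with values $m$ and $n$, then
$\cmp(f)\,s\,t$ has a finite evaluation with value $f(m,n)$. This is the
correctness of the compiler (\textsf{cmp\_correct} in~\cite{For26}). Its proof
is a recursion on $f$, with one $\Sigma_1$ induction on the counter at each
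recursion node. So each numeral instance of a fixed quantifier-free formula
has a table, not necessarily licensed, that gives it its correct truth value.

Reason in $\T$, and assume $\sigma$ and $\neg\rho$. For each $n$, start from
the table of numerals together with $(\num n=\num n)\ev1$, and apply
Lemma~\ref{lem:run} to the two auxiliary derivations. The union of the results
is a licensed table that gives a value to every $u_\sigma\,\num n$ and every
$u_\rho\,\num n$. These values are the correct ones, by
Lemma~\ref{lem:table}(1) applied to the union with a table from the previous
paragraph.

So the table contains $u_\sigma\,\num n\ev0$ for some $n$, and
$u_\rho\,\num n\ev1$ for every $n$. Add the facts
\[ \cA u_\sigma\ev0,\qquad\sigma\ev1,\qquad\cA u_\rho\ev1,\qquad
\rho\ev0,\qquad\neg\rho\ev1, \]
which lie in $\cH$ by (H2). The table is still below $\omega^\mu$ for some
$\mu<\omega^K$. Lemma~\ref{lem:run}, at the root of the given derivation, now
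yields a licensed table that contains $c_0\ev1$.

If $c_0$ is $0=\num1$, this contradicts Lemma~\ref{lem:table}(1). So $\T$
proves $\sigma\to\rho$, which gives part (2).

If $c_0$ is $a\lor b$, the table contains $a\ev1$ or $b\ev1$. Both terms are
small, so Lemma~\ref{lem:cong} gives $\alpha_a\lor\alpha_b$. Thus $\T$ proves
$\sigma\to\rho\lor\alpha_a\lor\alpha_b$. With Lemma~\ref{lem:out}, this gives
part (1).

Finally, the $\T$-proof and the RGA derivations above are assembled from a
fixed stock of patterns. The assembly is a primitive recursion on $\cD$, on
the list of skeletons, on $K$, and on the indices in $\sigma$ and $\rho$,
together with uses of the verifiable Lemma~\ref{lem:transfer}. So $\T$ proves
that these proofs exist for every given derivation, and the theorem is
verifiable. \qed

\end{document}
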